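# Polylogarithmic iteration complexity of a regularized generalized Newton method for underdetermined Gaussian Lasso problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we bound the number of generalized Newton steps needed to solve a Lasso problem with random data. The $m\times n$ design matrix has independent $N(0,1/m)$ entries, and $n/m$ lies in a compact subset of $(1,\infty)$. The observations come from a signal with bounded entries and carry standard Gaussian noise. The penalty parameter is any number in a bounded interval $[0,\kappa]$, where zero stands for the basis pursuit linear program. We consider a proximal generalized Newton method with unit steps and prespecified regularization parameters. For large $n$, with probability at least $1-n^{-2}$, it determines all but $O(\log^3 n)$ signs of the solution within $2\log^7 n$ Newton steps. The exact solution then follows from $O(\log^3 n)$ further linear systems and one convex problem in $O(\log^3 n)$ variables. The bound is uniform in the penalty, although for very small penalties the active Hessian has condition number at least of order $n^2/\log^2 n$. The main tool is a Hölder strong metric subregularity estimate of order $1/2$. It holds outside a small ball around the solution, and its normalized modulus grows at most logarithmically with the dimension.

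**Key Words.** Regularized Newton method; Hölder strong metric subregularity; Lasso; Random linear programs; Average-case complexity

**AMS subject classification:** 90C53; 49J53; 90C05; 60B20.

## 1 Introduction

Newton-type methods are widely used for the Lasso problem

$$\text{minimize } \tfrac12\|Ax-b\|^2+\mu\|x\|_1 \quad\text{subject to } x\in\mathbb R^n, \tag{1}$$

where $A\in\mathbb R^{m\times n}$ and $\mu>0$. For $\mu=0$ we interpret (1) as basis pursuit, that is, as the primal–dual pair of linear programs

$$\min\{\|x\|_1\mid Ax=b\},\qquad \max\{\langle b,u\rangle\mid \|A^Tu\|_\infty\le1\}. \tag{2}$$

Each Newton step costs one linear system, so the basic question is how many steps are needed.

Coderivative-based Newton methods were developed in [11, 20], and semismooth Newton augmented Lagrangian methods in [15, 16]. Ouyang, Tan and Zhu [21] recently studied a coderivative-based method whose regularization parameters are fixed in advance. They expressed its rate through the order of Hölder strong metric subregularity and applied it to (1). Other recent global and local results appear in [2, 12]. The fast rates in this theory involve moduli and neighborhoods that depend on the instance, so they do not say how the number of steps grows with $n$.

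Interior point methods do have such bounds. They need about $\sqrt n$ steps per digit of accuracy [22], and $n$ can be replaced by the rank up to logarithmic factors [13]. For M-matrices the exponent improves to $1/3$ [27]. Far fewer steps are observed in practice, and random models have long been used in attempts to explain this [26]. However, the rigorous analyses in [3, 28] give $O(n\log n)$ and $O(\sqrt n\log n)$ steps, while the better estimates in [19] rest on a heuristic probabilistic assumption.

Fast convergence for random Lasso problems is known in other regimes. The results in [1, 7] concern sparse solutions and use restricted strong convexity or restricted isometry. The high-dimensional theory in [5, 17, 18] allows dense solutions, but keeps the accuracy fixed or the penalty bounded away from zero. The difficult case is that of high accuracy and small $\mu$. The solution then has almost $m$ nonzero entries, and the active columns form a nearly singular matrix.

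In this paper, we obtain a polylogarithmic bound that covers this case. We fix $\kappa\ge2$ and use the following model.

**(G)** We have $(1+1/\kappa)m\le n\le\kappa m$ and $0\le\mu\le\kappa$. The entries of $A$ are independent $N(0,1/m)$ variables. The observations are $b=Ax^\natural+q$, where $x^\natural$ is deterministic with $\|x^\natural\|_\infty\le\kappa$, and $q\sim N(0,I_m)$ is independent of $A$.

Under (G), with high probability, $O(\log^7n)$ linear systems reduce (1) exactly to a convex problem in $O(\log^3n)$ variables (Theorem 6.1). The method starts at the origin and uses no line search. We are not aware of an earlier polylogarithmic bound of this kind for the dense random linear programs (2).

The form of the algorithm is classical. It is Rockafellar's proximal method of multipliers [23], with the subproblems treated by semismooth Newton steps as in [10, 15, 16]. Prespecified regularization and the use of Hölder subregularity are suggested by [21]; see [14] for the proximal point method under this property.

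What is new is the analysis. The optimality mapping of (1) is polyhedral, so near a unique solution it is strongly subregular of order one, but with a poor modulus. We show that at larger distances it obeys an estimate of order $1/2$ with an almost dimension-free modulus. We also show that, when the regularization is proportional to the current error, the coordinates that change status hardly interact. These two facts allow the regularization to decrease geometrically. Our treatment of the Newton steps is in the spirit of hard thresholding pursuit [8], applied to the changes of the support rather than to the support itself. Conditioning on the solution is related to the integral formulas for the simplex method [6] and to estimator augmentation [29].

The remainder of the paper is arranged as follows. Section 2 collects notation and tools. Section 3 states the algorithm and analyzes it under three deterministic conditions. Section 4 describes the law of the solution under (G), and Section 5 studies the matrix conditioned on the solution. Section 6 contains the main theorem, and Section 7 concludes.

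## 2 Notations and Preliminary Results

Throughout, $L:=\log n$, $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. We write $A_J$ for the columns of $A$ indexed by $J$, and $A_J^+$ for the pseudoinverse. The proximal mapping of $\|\cdot\|_1$ is denoted by $\operatorname{Prox}$. The *pattern* of $z\in\mathbb R^n$ is $\pi(z):=\operatorname{sign}\operatorname{Prox}(z)\in\{0,\pm1\}^n$.

For $\mu\ge0$, the optimality system of (1) is $0\in T(w)$, where $w=(x,u)$ and

$$T(x,u):=\big(\partial\|\cdot\|_1(x)-A^Tu,\ Ax+\mu u-b\big).$$

Given a zero $\bar w=(\bar x,\bar u)$, we put

$$\bar v:=A^T\bar u,\quad \bar z:=\bar x+\bar v,\quad \bar\sigma:=\pi(\bar z),\quad S:=\operatorname{supp}\bar x,\quad N:=S^c,\quad \theta:=m-|S|.$$

The *margins* are $\gamma_j:=\big||\bar z_j|-1\big|$. Thus $\gamma_j=|\bar x_j|$ on $S$ and $\gamma_j=1-|\bar v_j|$ on $N$.

The mapping $T$ is maximal monotone. Hence, for $\rho>0$, the point $\hat w=(I+\rho^{-1}T)^{-1}(w)$ depends continuously on $w$ and satisfies

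$$\rho(w-\hat w)\in T(\hat w),\qquad \|\hat w-\bar w\|^2\le\|w-\bar w\|^2-\|w-\hat w\|^2. \tag{3}$$

Recall that $T$ is *Hölder strongly metrically subregular* of order $p$ at $(\bar w,0)$ if $\|w-\bar w\|\le C\,d(0,T(w))^p$ near $\bar w$. We shall need this inequality with $p=1/2$ on a prescribed range of distances.

Let $g$ denote a standard Gaussian vector. The Gaussian width of a set $K$ is $\operatorname{wd}(K):=\mathbb E\sup_{y\in K}\langle g,y\rangle$. The next lemma is Gordon's comparison inequality [9] combined with Gaussian concentration.

**Lemma 2.1.** *Let $\Gamma$ have independent $N(0,1)$ entries, let $K$ be a set of unit vectors, and let $\varphi$ be the support function of a compact subset of the unit ball. With probability at least $1-2e^{-t^2/2}$,*

$$\sup_{y\in K}|\varphi(\Gamma y)-\mathbb E\varphi(g)|\le\operatorname{wd}(K)+t .$$

For $\varphi=\|B\cdot\|$ with $\|B\|\le1$, we have $\|B\|_F-1\le\mathbb E\varphi(g)\le\|B\|_F$.

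**Lemma 2.2.** *Let $W$ have independent $N(0,1/m)$ entries. The following hold with absolute constants $c,C>0$.*

*(i) (Szarek [25]) If $W$ is $m\times m$ and $1\le d\le m/2$, then its $d$-th smallest singular value lies in $[cd/m,Cd/m]$ with probability at least $1-Ce^{-cd^2}$.*

*(ii) (Rudelson–Vershynin [24]) If $W$ is $(m-1)\times(m-1-D)$ with $D\ge 0$, then its smallest singular value is at least $cD/m$ with probability at least $1-e^{-D}-e^{-cm}$.*

## 3 Regularized generalized Newton algorithm with prespecified parameters

This section is deterministic. We state the algorithm and identify conditions under which it converges fast.

**Algorithm 1: Proximal generalized Newton algorithm for problem (1)**

1. Set $x^0:=0$, $u^0:=0$, $\sigma:=0$, and $\rho_k:=L^2(1-L^{-5})^k$.
2. For $k=0,1,\dots$, as long as $\rho_k\ge L^3/m$, perform Steps 3 and 4.
3. Repeat the following $\ell:=\lceil L\rceil$ times. Solve the linear system
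$$\begin{aligned}&Ax+\mu u+\rho_k(u-u^k)=b,\qquad v=A^Tu-\rho_k(x-x^k),\\ &x_j=0\ \text{ if }\sigma_j=0,\qquad v_j=\sigma_j\ \text{ if }\sigma_j\ne0,\end{aligned} \tag{4}$$
and replace $\sigma$ by $\sigma^+:=\pi(v+\rho_kx)$.
4. Set $w^{k+1}=(x^{k+1},u^{k+1}):=(x,u)$.
5. After the last iteration, return $(x,u)$ and $z:=x+v$.

**Remark 3.1.** With $F:=\operatorname{supp}\sigma$, system (4) reduces to one system in $u$ with the positive definite matrix $(\mu+\rho_k)I+\rho_k^{-1}A_FA_F^T$. Its solution minimizes the quadratic that represents, on the piece with pattern $\sigma$, the $C^{1,1}$ function

$$\phi_k(u):=\tfrac\mu2\|u\|^2-\langle b,u\rangle+\tfrac{\rho_k}2\|u-u^k\|^2+\tfrac1{2\rho_k}\|\operatorname{Prox}(A^Tu+\rho_kx^k)\|^2 .$$

The first pattern is inherited from the previous iteration. The later repetitions are unit generalized Newton steps for $\phi_k$. In total, the algorithm solves at most $2L^7$ systems.

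Fix a zero $\bar w$ of $T$ and a number $\rho>0$. For a center $p=(p_x,p_u)$, let $\mathcal L(p)$ be the set of triples $(x,u,v)$ with

$$Ax+\mu u+\rho(u-p_u)=b,\qquad v=A^Tu-\rho(x-p_x).$$

A triple *fits* a pattern $\sigma$ if it satisfies the second line of (4). The *flips* of $\sigma$ form the set $\operatorname{Fl}(\sigma):=\{j\mid\sigma_j\ne\bar\sigma_j\}$. Note that $(\bar x,\bar u,\bar v)$ belongs to $\mathcal L(\bar w)$ and fits $\bar\sigma$. The interaction between the coordinates of a set $J$ is described by

$$H_J:=\rho I+A_J^T\big((\mu+\rho)I+\rho^{-1}A_{S\setminus J}A_{S\setminus J}^T\big)^{-1}A_J. \tag{5}$$

**Lemma 3.2.** *Let $(x,u,v)\in\mathcal L(p)$ fit $\sigma$, let $(x',u',v')\in\mathcal L(p')$ fit $\sigma'$, and let $(\xi,\eta,\nu)$ be their difference. If $J\supseteq\operatorname{Fl}(\sigma)\cup\operatorname{Fl}(\sigma')$, then*

$$\|\nu_J+H_J\xi_J\|^2\le\rho\|H_J\|\,\|p-p'\|^2 .$$

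*If $p=p'$, then also $\rho\|(\xi,\eta)\|^2\le\langle H_J\xi_J,\xi_J\rangle$.*

**Proof.** With $e:=p-p'$, the difference solves

$$A\xi+(\mu+\rho)\eta=\rho e_u,\quad \nu=A^T\eta-\rho\xi+\rho e_x,\quad \xi_{N\setminus J}=0,\quad \nu_{S\setminus J}=0 .$$

This system has exactly one solution for each value of $\xi_J$. Eliminating $\xi_{S\setminus J}$ and $\eta$ gives $\nu_J=a-H_J\xi_J$, where $a$ is linear in $e$ and does not depend on $\xi_J$. Every solution satisfies

$$\langle\xi_J,a-H_J\xi_J\rangle=\langle\xi,\nu\rangle=\rho\langle e,(\xi,\eta)\rangle-\rho\|(\xi,\eta)\|^2-\mu\|\eta\|^2\le\tfrac\rho4\|e\|^2 .$$

Taking $\xi_J=H_J^{-1}a/2$ yields $\langle a,H_J^{-1}a\rangle\le\rho\|e\|^2$, which gives the first assertion. The displayed identity with $e=0$ gives the second. ■

We measure the disagreement between a pattern $\sigma$ and a vector $\zeta$ by the vector $\Delta(\sigma,\zeta)$ with entries

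$$\Delta_j(\sigma,\zeta):=\begin{cases}d(\zeta_j,[-1,1])&\text{if }\sigma_j=0,\\ 3\,d(\sigma_j\zeta_j,[1,\infty))&\text{if }\sigma_j\neq0.\end{cases}$$

It vanishes wherever $\sigma$ agrees with $\pi(\zeta)$.

**Lemma 3.3.** *In the setting of Lemma 3.2, assume that $v'\in\partial\|\cdot\|_1(x')$ and that $\|H_J-\omega I\|\le\omega/20$ for some $\omega\ge\rho$. Let $\beta\ge\sqrt{2\rho\omega}\,\|p-p'\|$, and put*

$$\zeta':=v'+\omega x',\quad f:=\nu+\omega\xi,\quad \Delta:=\Delta(\sigma,\zeta'),\quad \sigma^+:=\pi(v+\rho x).$$

*Then the following hold:*

*(i) $\omega\|\xi_J\|\le\|f_J\|+\|\Delta\|$ and $\|f_J\|\le(\|\Delta\|+20\beta)/19$.*

*(ii) $\|\Delta_J(\sigma^+,\zeta')\|\le\frac12\|\Delta\|+4\beta$.*

*(iii) If also $v\in\partial\|\cdot\|_1(x)$, then $\|f_J\|\le2\beta$.*

**Proof.** Lemma 3.2 gives

$$\|f_J\|\le\tfrac{\omega}{20}\|\xi_J\|+\beta. \tag{6}$$

Note that $\omega x'=\operatorname{Prox}(\zeta')$. If $\sigma_j=0$, then $\omega|\xi_j|=\Delta_j$. Otherwise $|\nu_j|=|\sigma_j-v_j'|\le\Delta_j$. In both cases $\omega|\xi_j|\le|f_j|+\Delta_j$, and (i) follows from (6). In case (iii), monotonicity gives $\xi_j\nu_j\ge0$. Hence $\omega|\xi_j|\le|f_j|$, and (6) applies again.

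For (ii), we claim that

$$\Delta_j(\sigma^+,\zeta')\le3|f_j|+\Delta_j/3 .$$

Let $\zeta:=v+\omega x=\zeta'+f$. If $\sigma_j^+=\pi(\zeta)_j$, the left side is at most $3|f_j|$. Since $\omega\ge\rho$, the only other possibility is that $\sigma_j\ne0$, $\sigma_j^+=0$ and $\sigma_j\zeta_j<-1$. In that case the left side is at most $|f_j|$ when $\sigma_j\zeta_j'\ge-1$, and at most $\Delta_j/3$ otherwise. This proves the claim, and (ii) follows from (i) because $3/19+1/3<1/2$. ■

For a constant $M\ge1$, consider the following conditions.

**(A1)** $\|\bar w\|\le M\sqrt m$, and $\|\gamma_J\|\ge|J|^{3/2}/(Mm)$ whenever $|J|\ge ML$.

**(A2)** Whenever $\|w-\bar w\|\ge ML/\sqrt m$, we have
$$\min\{\|w-\bar w\|,\sqrt m\}^2\le M\sqrt{mL}\;d(0,T(w)).$$

**(A3)** For each $\rho=\rho_k$ used by Algorithm 1, there is $\omega_k$ with $\max\{\rho,1/M\}\le\omega_k\le\rho+M$ such that $\|H_J-\omega_kI\|\le\omega_k/20$. This is required for all $J$ if $\rho\ge M$, and for all $J$ with $|J|\le\rho m/(ML)$ otherwise.

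**Theorem 3.4.** *Let $m\le n\le Mm$, and let (A1)–(A3) hold. If $n$ is sufficiently large in terms of $M$, then the output of Algorithm 1 satisfies*

$$\|(x,u)-\bar w\|\le L^{3/2}/\sqrt m\qquad\text{and}\qquad\|z-\bar z\|_\infty\le L^3/m .$$

**Proof.** In this proof, constants depend only on $M$. Put $s_k:=\lfloor\rho_km/(3ML)\rfloor$ if $\rho_k<M$, and $s_k:=n+1$ otherwise. Then (A3) covers all sets with at most $3s_k$ elements. For a small constant $\varepsilon\in(0,1/2)$, define

$$R_k:=\varepsilon\rho_k\sqrt m\,L^{-3/2},\qquad \beta_k:=\sqrt{2\rho_k\omega_k}\,R_k,\qquad\bar\zeta^k:=\bar v+\omega_k\bar x .$$

If $\rho_k<M$, then $s_k\ge\rho_km/(4ML)\ge ML$ and $\beta_k\le2\varepsilon\sqrt{Mm}\,(\rho_k/L)^{3/2}$. By (A1), we can therefore choose $\varepsilon$ so that

$$\|\gamma_J\|/M>36M\beta_k\quad\text{whenever }|J|=s_k. \tag{7}$$

Note also that $d(\bar\zeta_j^k,\{\pm1\})\ge\gamma_j/M$ for every $j$.

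Let $\sigma^k$ be the pattern at the start of iteration $k$. We prove by induction that

$$\|w^k-\bar w\|\le R_k,\qquad\|\Delta(\sigma^k,\bar\zeta^k)\|\le36M\beta_k. \tag{8}$$

For $k=0$ we have $R_0=\varepsilon\sqrt{mL}\ge\|\bar w\|$ and $\|\Delta(0,\bar\zeta^0)\|=\omega_0\|\bar x\|\le\beta_0$. Assume (8) up to index $k$, and drop this index from $\rho,\omega,s,R,\beta,\bar\zeta$. The induction step is divided into three claims.

**Claim 1:** *Every pattern in iteration $k$ has fewer than $s$ flips and satisfies $\|\Delta(\sigma,\bar\zeta)\|\le36M\beta$. Moreover, $\|\Delta(\sigma^{k+1},\bar\zeta)\|\le9\beta$.*

Suppose that $\|\Delta(\sigma,\bar\zeta)\|\le36M\beta$. Each flip $j$ has $\Delta_j(\sigma,\bar\zeta)\ge\gamma_j/M$, so (7) gives $|\operatorname{Fl}(\sigma)|<s$. Choose $F\subseteq\operatorname{Fl}(\sigma^+)$ with $\min\{s,|\operatorname{Fl}(\sigma^+)|\}$ elements. Apply Lemma 3.3(ii) to the solution of (4) and to $(\bar x,\bar u,\bar v)$, with $J=\operatorname{Fl}(\sigma)\cup F$. This gives

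$$\|\Delta_F(\sigma^+,\bar\zeta)\|\le\tfrac12\|\Delta(\sigma,\bar\zeta)\|+4\beta\le36M\beta .$$

By (7), $|F|<s$. Hence $F$ contains all flips of $\sigma^+$, and the left side equals $\|\Delta(\sigma^+,\bar\zeta)\|$. Repeating this $\ell$ times proves Claim 1.

Let $\hat w=(\hat x,\hat u):=(I+\rho^{-1}T)^{-1}(w^k)$. There is $\hat v\in\partial\|\cdot\|_1(\hat x)$ with $(\hat x,\hat u,\hat v)\in\mathcal L(w^k)$. This triple fits $\hat\sigma:=\pi(\hat\zeta)$, where $\hat\zeta:=\hat v+\omega\hat x$.

**Claim 2:** *The pattern $\hat\sigma$ has fewer than $s$ flips, and $\|w^{k+1}-\hat w\|\le C2^{-\ell}R$.*

For $t\in[0,1]$, define $\hat\zeta(t)$ in the same way from the center $\bar w+t(w^k-\bar w)$. The function $\psi(t):=\max_{|F|\le s}\|(\hat\zeta(t)-\bar\zeta)_F\|$ is continuous, and $\psi(0)=0$. If $\psi(t)\le3\beta$, then $\pi(\hat\zeta(t))$ has fewer than $s$ flips by (7). Lemma 3.3(iii), applied to the union of these flips and a maximizing set $F$, then gives $\psi(t)\le2\beta$. By continuity $\psi(1)\le2\beta$, which proves the first assertion.

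Lemma 3.3(iii) also bounds the norm of $\hat\zeta-\bar\zeta$ on $\operatorname{Fl}(\sigma^k)\cup\operatorname{Fl}(\hat\sigma)$ by $2\beta$. Therefore $\|\Delta(\sigma^k,\hat\zeta)\|\le(36M+6)\beta$.

Now compare each solution of (4) with $(\hat x,\hat u,\hat v)$, using $J=\operatorname{Fl}(\sigma)\cup\operatorname{Fl}(\sigma^+)\cup\operatorname{Fl}(\hat\sigma)$. The two centers coincide, so Lemma 3.3(ii) shows that each step at least halves $\|\Delta(\sigma,\hat\zeta)\|$. For the last step, Lemma 3.3(i) gives $\omega\|\xi_J\|\le C2^{-\ell}\beta$. Lemma 3.2 then yields

$$\|w^{k+1}-\hat w\|\le C2^{-\ell}\beta/\sqrt{\rho\omega},$$

and Claim 2 follows.

**Claim 3:** $\|w^{k+1}-\bar w\|\le R_{k+1}$.

By (3) and Claim 2 for the earlier iterations, $\|\hat w-\bar w\|\le\|\bar w\|+CL^62^{-\ell}R_0\le2M\sqrt m$. Suppose that $\|\hat w-\bar w\|\ge R/2$. Since $R\ge\varepsilon L^{3/2}/\sqrt m$, condition (A2) applies and gives

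$$\|w^k-\hat w\|\ge\frac{d(0,T(\hat w))}{\rho}\ge\frac{(R/4M)^2}{M\sqrt{mL}\,\rho}=\frac{\varepsilon R}{16M^3L^2}.$$

By (3), $\|\hat w-\bar w\|\le(1-cL^{-4})R$. This bound also holds if $\|\hat w-\bar w\|<R/2$. Claim 3 follows from Claim 2, since $cL^{-4}-C2^{-\ell}\ge L^{-5}$ for large $n$.

It remains to pass from $\omega_k$ to $\omega_{k+1}$. By (A3), the ratio $a:=\omega_{k+1}/\omega_k$ lies in $[1/(4M^2),4M^2]$. Replacing $\bar\zeta^k$ by $\bar\zeta^{k+1}$ multiplies each $\Delta_j$ by at most $\max\{1,a\}$, while $\beta_k\le2a^{-1/2}\beta_{k+1}$. Claim 1 thus gives the second inequality in (8) for $k+1$.

In the last iteration $\rho\le2L^3/m$, so Claim 3 gives the first estimate of the theorem. For any $j$, compare the last solution of (4) with $(\bar x,\bar u,\bar v)$ by Lemma 3.3(i), using $J=\operatorname{Fl}(\sigma)\cup\{j\}$. We obtain $|z_j-\bar z_j|\le C\beta\le C'\varepsilon L^3/m$, where $C'$ does not depend on $\varepsilon$. Choosing $\varepsilon\le1/C'$ completes the proof. ■

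## 4 Distribution of the solution for Gaussian data

From now on (G) holds and $n$ is large. The letters $c,C$ denote positive constants that depend only on $\kappa$, and $a\asymp a'$ means $ca'\le a\le Ca'$.

Almost surely, any $m$ columns of $A$ are linearly independent, and no $u$ satisfies $|(A^Tu)_j|=1$ for $m+1$ indices. For such $A$, the vector $\bar u$ maximizes $\langle b,u\rangle-\frac\mu2\|u\|^2$ over the simple polytope $\{\|A^Tu\|_\infty\le1\}$, and $\bar x$ is its multiplier. Uniqueness and strict complementarity fail only for $b$ in a finite union of hyperplanes. Thus, almost surely, $\bar w$ is unique, $\bar u\neq0$, $A_S$ is injective, all margins are positive, and $\theta=0$ if $\mu=0$.

To any $u\ne0$ and $z\in\mathbb R^n$ we attach

$$x:=\operatorname{Prox}(z),\quad v:=z-x,\quad h:=x-x^\natural,\quad S:=\operatorname{supp}x,\quad\theta:=m-|S|,\quad\Sigma:=(I+hh^T/m)^{-1}.$$

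Let $P$ be the orthogonal projector onto $u^\perp$. We denote by $\mathbb Q_{u,z}$ the law of

$$A=\frac{uv^T}{\|u\|^2}+G,\qquad G:=PW\Sigma^{1/2}, \tag{9}$$

where $W$ has independent $N(0,1/m)$ entries. Finally, put

$$V:=n\log\|u\|+\frac{m\|v\|^2}{2\|u\|^2}+\fr12\Big(\frac{\langle v,h\rangle}{\|u\|}+\mu\|u\|\Big)^2+\frac{m-1}2\log\Big(1+\frac{\|h\|^2}m\Big),$$

$$\chi:=\det(\Sigma_{SS})\Big(\frac\theta m+\frac{\langle(\Sigma_{SS})^{-1}v_S,v_S\rangle}{\|u\|^2}\Big).$$

**Lemma 4.1.** *(i) The pair $(\bar u,\bar z)$ has a density proportional to $\chi\,e^{-V}(\mu m)^\theta/\theta!$ on $\{\theta\ge0\}$, where $0^0:=1$.*

*(ii) For almost every value $(u,z)$ of $(\bar u,\bar z)$ and every Borel set $\mathcal B$ of matrices,*

$$\mathbb P(A\in\mathcal B\mid\bar u=u,\bar z=z)\le2m\,\mathbb Q_{u,z}(\mathcal B)^{1/2}.$$

**Proof.** Fix a pattern $\sigma$ with support $S$, where $|S|\le m$, and $|S|=m$ if $\mu=0$. For $x$ supported on $S$, consider the random affine map

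$$\Psi(u,x_S):=\big(A(x-x^\natural)+\mu u-q,\ A_S^Tu-\sigma_S\big).$$

Its Jacobian has absolute value $\mu^\theta\det(A_S^TA_S)$. The optimal pattern is $\sigma$ exactly when the zero of $\Psi$ satisfies $\sigma_jx_j>0$ on $S$ and $|(A^Tu)_j|<1$ off $S$.

We apply the Kac–Rice formula [4]. For an affine map, it follows by integrating a test function against a smoothed delta function of $\Psi$ times the Jacobian, taking expectations, and passing to the limit. For fixed $u$, the vector $v=A^Tu\sim N(0,\|u\|^2I/m)$ is independent of $G=PA$. Given $A$, the first component of $\Psi$ has density at zero proportional to $\exp(-\frac12\|Ah+\mu u\|^2)$. Hence the joint law of $(\bar u,\bar z,G)$ is, up to a factor independent of $\sigma$,

$$\|u\|^{-n}\exp\Big(-\frac{m\|v\|^2}{2\|u\|^2}-\frac12\Big(\frac{\langle v,h\rangle}{\|u\|}+\mu\|u\|\Big)^2-\frac{\|Gh\|^2}2\Big)\mu^\theta\det(A_S^TA_S)\,du\,dz\,\mathcal G_u(dG),$$

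where $\mathcal G_u$ is the law of $PW$. The measure $e^{-\|Gh\|^2/2}\mathcal G_u(dG)$ has mass $(1+\|h\|^2/m)^{-(m-1)/2}$. After normalization, it is the law of $G$ in (9). So the conditional law of $A$ is $\mathbb Q_{u,z}$ weighted by $\det(A_S^TA_S)$.

Under $\mathbb Q_{u,z}$, take an orthonormal basis starting with $u/\|u\|$. The matrix $\sqrt m\,A_S(\Sigma_{SS})^{-1/2}$ then has a fixed first row of squared norm $a:=m\langle(\Sigma_{SS})^{-1}v_S,v_S\rangle/\|u\|^2$, and its other rows are standard Gaussian. Rotate the first row onto a coordinate axis and apply Gram–Schmidt to the columns. For $S\neq\emptyset$ this gives

$$\det(A_S^TA_S)\overset{d}=m^{-|S|}\det(\Sigma_{SS})\,(a+X_\theta)\prod_{i=\theta+1}^{m-1}X_i ,$$

where the $X_i$ are independent chi-square variables with $i$ degrees of freedom. The mean is $m!\,m^{-m}\chi\,m^\theta/\theta!$, and this formula is also correct for $S=\emptyset$. This proves (i).

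The second moment is at most $3\prod_{i=1}^{m-1}(1+2/i)\le3m^2$ times the squared mean. The Cauchy–Schwarz inequality gives (ii). ■

**Lemma 4.2.** *There are constants $c_0,C_0>0$ such that the following hold with probability at least $1-n^{-3}$:*

*(a) $\|\bar u\|\asymp\sqrt m$, $\|\bar z\|\le C\sqrt m$, and $\|\bar z\|_\infty\le C\sqrt L$.*

*(b) $c\mu m-CL\le\theta\le C(\mu m+L)$.*

*(c) For $C_0L\le d\le n$, the $d$-th smallest margin is at least $c_0d/m$. For $C_0L\le d\le c_0m$, the $d$-th smallest margin in $N$ is at most $C_0d/m$. The same upper bound holds in $S$ if $|S|\ge m/2$.*

**Proof.** (a) By Lemma 2.1, outside an event of probability $e^{-cm}$ we have $\|A\|\le C$, $\|b\|\le C\sqrt m$, $\|q\|^2\in[m/2,2m]$, and $\|A^Tu\|\ge c\|u\|$ for all $u$. Since $\|\bar v\|_\infty\le1$, it follows that $\|\bar u\|\le C\sqrt m$. Moreover,

$$\|\bar x\|_1=\langle b,\bar u\rangle-\mu\|\bar u\|^2\le C\sqrt m\,\|\bar u\|. \tag{10}$$

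For each $\delta>0$, truncating a standard Gaussian vector $g\in\mathbb R^n$ at a suitable level $t_\delta$ gives

$$\langle g,y\rangle\le t_\delta\|y\|_1+X\|y\|\quad\text{for all }y. \tag{11}$$

Here $\mathbb EX\le\delta\sqrt m$, and $X\le2\delta\sqrt m$ with probability at least $1-e^{-\delta^2m/2}$. So the unit vectors with $\|y\|_1\le c\sqrt m$ form a set of width at most $\sqrt m/2$. Lemma 2.1 then gives $\|y\|\le3\|Ay\|+C\|y\|_1/\sqrt m$ for all $y$. Taking $y=\bar x$ shows that $\|\bar z\|\le C\sqrt m$.

Next, $\|q\|^2=\langle A^Tq,\bar x-x^\natural\rangle+\mu\langle q,\bar u\rangle$, and $A^Tq$ is Gaussian given $q$. By (10) and (11), outside another event of exponentially small probability,

$$m/2\le C(1+t_\delta)\sqrt m\,\|\bar u\|+C\delta m .$$

A small constant $\delta$ gives $\|\bar u\|\ge c\sqrt m$.

The function $V$ is locally Lipschitz in $z$. On any region where $\|u\|\asymp\sqrt m$ and $\|z\|\le C\sqrt m$, direct calculation gives

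$$\chi\asymp1,\qquad|\partial_{z_j}V|\le C(1+|z_j|),\qquad\operatorname{sign}(z_j)\,\partial_{z_j}V\ge c|z_j|-C. \tag{12}$$

Given $\bar u$ and the other coordinates of $\bar z$, the number $\theta$ is constant on $\{|z_j|>1\}$. By Lemma 4.1(i) and (12), the coordinate $\bar z_j$ therefore has Gaussian tails within this region. A union bound completes the proof of (a).

(b) Choose a constant $\Theta\ge2$ so that the bound on $\|\bar z\|$ forces $Z:=\{j\mid|\bar z_j|>\Theta\}$ to have at most $m/4$ elements. Condition on $\bar u$, $Z$ and $\bar z_Z$, at values compatible with the first two bounds in (a). The other coordinates then range over a full cube with sides $[-\Theta,\Theta]$, and (12) holds on this cube with adjusted constants. Omitting $\chi$ changes conditional probabilities only by a constant factor, so we omit it.

The case $\mu=0$ is trivial, so let $\mu>0$. For $F\supseteq Z$, let $\mathcal I(F)$ be the integral of $e^{-V}$ over the part of the cube where $S=F$. By (12), $\mathcal I(F\cup\{j\})\asymp\mathcal I(F)$. Counting the pairs $F\subset F\cup\{j\}$ in two ways yields

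$$\frac{\mathbb P(\theta=i+1)}{\mathbb P(\theta=i)}\asymp\frac{\mu m}{i+1}\cdot\frac{m-i-|Z|}{n-m+i+1}.$$

The last fraction is at most $\kappa$, and it is at least $c$ when $i\le m/2$. So the ratio is at most $1/2$ for $i\ge C\mu m$, and at least $2$ for $i+1\le c\mu m$. Summing the geometric tails proves (b).

(c) Condition further on $S$. By (12), for $j\notin Z$ and $t\in[0,1]$, the probability that $\gamma_j\le t$, given all other coordinates, lies in $[ct,Ct]$. The numbers of such indices in $N$, in $S\setminus Z$ and in their union are therefore stochastically bounded, above and below, by the corresponding binomial variables. We have $|N|\ge m/\kappa$, and $|S\setminus Z|\ge m/4$ if $|S|\ge m/2$. The margins on $Z$ exceed one. Chernoff's bounds and a union bound over $d$ prove (c). ■

## 5 Newton matrices and Hölder strong metric subregularity

Throughout this section, $(\bar u,\bar z)$ is a fixed pair that satisfies (a)–(c) of Lemma 4.2. The matrix $A$ has the law $\mathbb Q:=\mathbb Q_{\bar u,\bar z}$, and $b:=A\bar x+\mu\bar u$. We say that an event is *typical* if it fails with $\mathbb Q$-probability $O(n^{-10})$. In particular, $\|G\|\le C$ and $\|A\|\le C$ typically.

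Gaussian conditioning in (9) gives, for each index set $J$,

$$A_J=E_J+PW'\Sigma_{(J)}^{1/2},\qquad E_J:=\frac{\bar u\bar v_J^T}{\|\bar u\|^2}-\frac{G_{J^c}h_{J^c}h_J^T}{m+\|h_J\|^2},\qquad\Sigma_{(J)}:=\Big(I+\frac{h_Jh_J^T}m\Big)^{-1}. \tag{13}$$

Here $W'$ has independent $N(0,1/m)$ entries and is independent of $A_{J^c}$. When $\|G\|\le C$, we have

$$\|E_Jy\|\le C\big(|\langle\bar v_J,y\rangle|+|\langle h_J,y\rangle|\big)/\sqrt m\quad\text{for all }J\text{ and }y. \tag{14}$$

We first show that the coordinates that change status hardly interact.

**Theorem 5.1.** *For every sufficiently large constant $M$, condition (A3) is typical. If $\mu$ is below a suitable constant $c$, it is also typical that the condition number of $A_S^TA_S$ is at least $c(\mu+L/m)^{-2}$.*

**Proof.** Let $\rho\ge L^3/m$, and put

$$\lambda:=\rho(\mu+\rho),\qquad\mathcal D:=\lambda\operatorname{tr}(\lambda I+A_SA_S^T)^{-1}.$$

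By (9), the matrix $A_S-W_S$ has rank at most two. Complete $W_S$ to a square Gaussian matrix $\widetilde W$, and define $\widetilde{\mathcal D}$ from $\widetilde W$ in the same way. Lemma 2.2(i), used for $L\le d\le m/2$, shows that typically $\widetilde{\mathcal D}\asymp m\min\{1,\sqrt\lambda\}$ for all such $\rho$. Eigenvalue interlacing gives

$$\max\{\theta,\widetilde{\mathcal D}-4\}\le\mathcal D\le\widetilde{\mathcal D}+\theta+4 .$$

Since $\rho\le\sqrt\lambda\le\mu+\rho$, Lemma 4.2(b) yields

$$\mathcal D\asymp m\min\{1,\mu+\rho\}. \tag{15}$$

Fix a nonempty set $J$, and let $B:=\sqrt\lambda\,(\lambda I+A_{S\setminus J}A_{S\setminus J}^T)^{-1/2}$. Then $\|B\|\le1$ and

$$H_J=\rho I+\frac{A_J^TB^2A_J}{\mu+\rho},\qquad\big|\|BP\|_F^2-\mathcal D\big|\le|J|+1 .$$

The matrix $B$ is independent of $W'$ in (13). Since $\|h\|_\infty\le C\sqrt L$, both $\|E_J\|$ and $\|I-\Sigma_{(J)}^{1/2}\|$ are at most $C\sqrt{|J|L/m}$. Apply Lemma 2.1 with $\varphi=\|BP\cdot\|$ and $t=C\sqrt{|J|L}$. By a union bound over all $J$ and all $\rho_k$, it is typical that

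$$\Big|\|BA_Jy\|-\sqrt{\mathcal D/m}\Big|\le C\sqrt{|J|L/m}\quad\text{whenever }\|y\|=1 .$$

For $\rho<M$, take $\omega:=\rho+\mathcal D/((\mu+\rho)m)$. By (15), $\max\{\rho,c\}\le\omega\le\rho+C$, with constants independent of $M$. If $|J|\le\rho m/(ML)$, then

$$\|H_J-\omega I\|\le\frac{C}{\mu+\rho}\Big(\sqrt{\frac{(\mu+\rho)\rho}M}+\frac\rho M\Big)\le\frac{2C}{\sqrt M}\le\frac\omega{20}.$$

For $\rho\ge M$, take $\omega:=\rho$ and use $\|H_J-\rho I\|\le\|A\|^2/\rho$. This proves (A3).

For small $\mu$, Lemma 2.2(i) provides a subspace of dimension $\theta+\lceil L\rceil+3$ on which $\widetilde W$ has norm at most $C(\theta+L)/m$. It contains a unit vector that vanishes on the $\theta$ added coordinates and is annihilated by $A_S-W_S$. Hence the smallest singular value of $A_S$ is at most $C(\mu+L/m)$. On the other hand, $\|A_S\|\ge\|\bar v_S\|/\|\bar u\|\ge c$. ■

Thus the linearization of $T$ at $\bar w$ can be nearly singular. The next theorem shows that $T$ itself behaves much better. The reason is that a displacement of size $\tau\sqrt m$ meets about $\tau m$ kinks of the $\ell_1$ norm, and these kinks block the nearly singular directions.

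**Theorem 5.2.** *For a sufficiently large constant $M$, condition (A2) holds with $\mathbb Q$-probability $1-O(n^{-9})$.*

**Proof.** Take any $w=(x,u)$ and $r=(r_1,r_2)\in T(w)$, and put $v:=r_1+A^Tu\in\partial\|\cdot\|_1(x)$. Write

$$e=(\xi,\eta):=w-\bar w,\qquad\nu:=v-\bar v,\qquad\Lambda:=\|r\|\|e\|.$$

Then $\nu=A^T\eta+r_1$ and $r_2=A\xi+\mu\eta$, so $\langle r,e\rangle=\langle\nu,\xi\rangle+\mu\|\eta\|^2$. With $a_-:=\max\{-a,0\}$, expanding $\langle\nu,\xi\rangle$ gives

$$\sum_{j\in S}(\bar v_jx_j)_-+\sum_{j\in N}\gamma_j|x_j|+\sum_{j\in S}\gamma_j|\nu_j|+\mu\|\eta\|^2\le\Lambda. \tag{16}$$

Fix an integer $d\in[C_1L,c_1m]$, where $C_1$ is large and $c_1$ is small. Put $\tau:=d/m$ and

$$\mathcal R:=\tau\sqrt m+\frac{\|r\|}\tau+\sqrt{\frac\Lambda\tau}+\frac{\sqrt L\,\Lambda}{\tau^2\sqrt m}.$$

We show that typically $\|e\|\le C\mathcal R$ for all $(w,r)$ at once.

Let $J$ consist of the $d$ indices in $S$ with the smallest margins if $|S|\ge m/2$, and let $J:=\emptyset$ otherwise. Define

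$$F:=S\setminus J,\qquad Y:=F^c,\qquad D:=m-1-|F|,\qquad\delta:=D/m .$$

By Lemma 4.2(b), $D\ge d-1$ and $\delta\ge c(\tau+\mu)$.

We have $A_F^TA_F\succeq G_F^TG_F$. The latter is a Wishart matrix with $m-1$ degrees of freedom and covariance $\Sigma_{FF}/m$, where $\Sigma_{FF}\succeq cI$. Each diagonal entry of its inverse is at most $Cm$ divided by a chi-square variable with $D+1$ degrees of freedom. Together with Lemma 2.2(ii), this shows that typically

$$\|A_F^+\|\le C/\delta,\qquad\text{each row of }A_F^+\text{ has norm at most }C/\sqrt\delta. \tag{17}$$

In particular, $\|A_F^+\|_F\le C\sqrt{m/\delta}$.

**Claim 1:** *Typically, $\|\xi\|\le C\mathcal R$.*

Let $J'$ consist of the $\lfloor d/100\rfloor$ indices in $N$ with the smallest margins. For $y\in\mathbb R^Y$, define

$$\vartheta(y):=100\sqrt{L/d}\,\Big(\sum_{j\in J}(\bar v_jy_j)_-+\sum_{j\in N\setminus J'}|y_j|\Big),\qquad K:=\{y\mid\|y\|\le1,\ \vartheta(y)\le1\}.$$

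Each $y\in K$ splits into two vectors with disjoint supports. The first is supported on $J\cup J'$ and has the signs of $\bar v$ on $J$. The second has $\ell_1$ norm at most $\sqrt{d/L}/100$. Hence $\|y\|_1\le2\sqrt d$ on $K$, and

$$\operatorname{wd}(K)\le\sqrt{d/2+d/100}+\sqrt d/50\le0.74\sqrt d .$$

By Lemma 4.2(c), $\|h_Y\|_\infty\le\kappa+1$. So for $y\in K$ we have $\|E_Yy\|\le C\sqrt\tau$ and $\|\Sigma_{(Y)}^{1/2}y\|^2\ge\|y\|^2-C\tau$. A contraction does not increase Gaussian width, and $0\in K$. Therefore the normalizations of the vectors $\Sigma_{(Y)}^{1/2}y$, for unit $y\in K$, form a set of width at most $0.75\sqrt d$.

Let $\Pi$ be the orthogonal projector onto $(\operatorname{rge}A_F+\mathbb R\bar u)^\perp$. It has rank $D$, and $\Pi E_Y=0$. Condition on $A_F$, use (13) for the set $Y$, and apply Lemma 2.1 with $t=\sqrt d/10$. In view of (17), it is typical that all unit vectors $y\in K$ satisfy

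$$c\sqrt\delta\le\|\Pi A_Yy\|\le C\sqrt\delta,\qquad\|A_F^+A_Yy\|\le C/\sqrt\delta. \tag{18}$$

Varying one coordinate in $J'$ shows that $K$ is the convex hull of its unit vectors. So the upper bounds in (18) hold on all of $K$.

Now $A\xi=A_F\xi_F+A_Yx_Y-A_Y\bar x_Y$ and $\vartheta(\bar x_Y)=0$. Either $\|x_Y\|\le\vartheta(x_Y)$, or the lower bound in (18) applies to $x_Y/\|x_Y\|$. In both cases,

$$\|x_Y\|\le C\big(\|A\xi\|/\sqrt\delta+\|\bar x_Y\|+\vartheta(x_Y)\big).$$

Solving for $\xi_F$ and using (17) and (18), we obtain

$$\|\xi\|\le C\|A\xi\|/\delta+C\big(\|\bar x_Y\|+\vartheta(x_Y)\big)/\sqrt\delta .$$

Finally, (16) and Lemma 4.2(c) give

$$\|A\xi\|\le\|r\|+\sqrt{\mu\Lambda},\qquad\|\bar x_Y\|\le C\tau\sqrt d,\qquad\vartheta(x_Y)\le C\sqrt{L/d}\,\Lambda/\tau .$$

Since $\delta\ge c(\tau+\mu)$, Claim 1 follows.

**Claim 2:** *Typically, $\|\eta\|\le C\mathcal R$.*

If $\mu\ge\tau$, this follows from (16). So let $\mu<\tau$. Then $\theta\le Cd$, $|F|\ge m/2$ and $\delta\asymp\tau$. We may assume that $\|\eta\|\ge\mathcal R$.

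By (16) and Lemma 4.2(c), $\|\nu_F\|_1\le C\Lambda/\tau$. Since $A_F^T\eta=\nu_F-(r_1)_F$, the vector $\eta/\|\eta\|$ belongs to the symmetric set

$$K':=\big\{y\ \big|\ \|y\|=1,\ A_F^Ty=a+a'\text{ for some }\|a\|\le\tau,\ \|a'\|_1\le C\tau\sqrt{m/L}\big\}.$$

This set depends only on $A_F$. Let $\Pi_0$ be the orthogonal projector onto $(\operatorname{rge}A_F)^\perp$, so that $y=\Pi_0y+(A_F^+)^TA_F^Ty$. By (17),

$$\operatorname{wd}(K')\le\sqrt{D+1}+\tau\|A_F^+\|_F+C\tau\sqrt{m/L}\;\mathbb E\|A_F^+g\|_\infty\le C\sqrt d .$$

For $y\in K'$, the left side of the identity

$$\langle\bar v_F,A_F^Ty\rangle=|F|\,\langle\bar u,y\rangle/\|\bar u\|^2+\langle A_F\bar v_F,Py\rangle$$

is at most $C\tau\sqrt m$ in absolute value. Hence $|\langle\bar u,y\rangle|/\|\bar u\|\le C(\tau+\|Py\|)$, and so $\|Py\|\ge c$. The normalized vectors $Py/\|Py\|$ therefore also form a set of width at most $C\sqrt d$.

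Let $k_0$ be a large integer constant. Let $J''$ consist of the $k_0d$ indices in $N$ with the smallest margins, and define

$$\varphi(a):=\frac1{\sqrt d}\max_{O\subseteq J'',\,|O|=d}\ \sum_{j\in O}\operatorname{sign}(\bar v_j)\,a_j .$$

Splitting $J''$ into $d$ groups of size $k_0$ shows that $\mathbb E\varphi(g)\ge c\sqrt{d\log k_0}$. By (13),

$$A_{J''}^Ty=W'^TPy+E_{J''}^Ty+(\Sigma_{(J'')}^{1/2}-I)W'^TPy .$$

For unit $y$, the entries of the second term are at most $C/\sqrt m$ in absolute value. The third term typically has norm at most $Ck_0\tau$, uniformly in $y$. Since $W'$ is independent of $K'$, Lemma 2.1 shows that typically, for all $y\in K'$,

$$\varphi(A_{J''}^Ty)\ge\big(c\sqrt{\log k_0}-C-Ck_0\sqrt\tau\big)\sqrt\tau\ge\sqrt\tau .$$

The last inequality is arranged by choosing first $k_0$ and then $c_1$.

On the other hand, $|v_j|\le1$ gives $\operatorname{sign}(\bar v_j)\nu_j\le\gamma_j\le C\tau$ on $J''$. Therefore

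$$\sqrt\tau\,\|\eta\|\le\varphi(A_{J''}^T\eta)\le C\tau\sqrt d+\|r\|,$$

which proves Claim 2.

With probability $1-O(n^{-9})$, both claims hold for all admissible $d$. Let $\|e\|\ge ML/\sqrt m$, and take $d:=\lfloor c\sqrt m\min\{\|e\|,\sqrt m\}\rfloor$. We choose $c$ so small that the term $\tau\sqrt m$ contributes at most $\|e\|/2$ to the bound $\|e\|\le C\mathcal R$. For large $M$, this $d$ is admissible.

Put $a:=\sqrt L\,\|r\|/(\tau^2\sqrt m)$. Dividing by $\|e\|\ge\tau\sqrt m$ gives $1/2\le C(2a+\sqrt a)$. Thus $a\ge c$, which is (A2). ■

## 6 Application to Lasso problems and linear programs

We can now state the main result.

**Theorem 6.1.** *For each $\kappa\ge2$, there are constants $n_0$ and $C$ with the following property. If (G) holds and $n\ge n_0$, then, with probability at least $1-n^{-2}$:*

*(i) The mapping $T$ has a unique zero $\bar w$. For every $w$ with $\|w-\bar w\|\le\sqrt m$,*

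$$\frac{\|w-\bar w\|}{\sqrt m}\le C(\log n)^{1/4}\Big(\frac{d(0,T(w))}{\sqrt m}\Big)^{1/2}+\frac{C\log n}m .$$

*(ii) Algorithm 1 solves at most $2\log^7n$ linear systems and returns $z$ with $\|z-\bar z\|_\infty\le(\log^3n)/m$. The set*

$$U:=\big\{j\ \big|\ \big||z_j|-1\big|\le(\log^3n)/m\big\}$$

*has at most $C\log^3n$ elements, and $\operatorname{sign}\bar x_j=\pi(z)_j$ for every $j\notin U$.*

*(iii) The exact solution $\bar x$ is obtained from $|U|+1$ further linear systems and one convex piecewise linear-quadratic problem in $|U|$ variables. For $\mu=0$, this last problem is equivalent to a linear program.*

**Proof.** Properties (a) and (c) of Lemma 4.2 imply (A1) for large $M$. Indeed, at least half of the margins in any $J$ with $|J|\ge ML$ are at least $c|J|/m$.

For each pair $(\bar u,\bar z)$ that satisfies Lemma 4.2, Theorems 5.1 and 5.2 give (A2) and (A3) outside a set of $\mathbb Q$-probability $O(n^{-9})$. By Lemma 4.1(ii), the conditional probability of failure is $O(n^{-7/2})$. So (A1)–(A3) hold with probability at least $1-n^{-2}$.

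Assertion (i) follows from (A2). The estimate for $z$ comes from Theorem 3.4, and it implies that $\pi(z)_j=\bar\sigma_j$ off $U$. Each $j\in U$ has $\gamma_j\le2L^3/m$, so (A1) gives $|U|\le2ML^3$. This proves (ii).

For (iii), note that $F:=S\setminus U$ and $\bar\sigma_F$ are now known. Restrict (1) to vectors supported on $F\cup U$, and replace $\|x_F\|_1$ by $\langle\bar\sigma_F,x_F\rangle$. The new problem is convex and agrees with the restricted one near $\bar x$. Hence $\bar x$ is its unique solution. For fixed $x_U$, minimization over $x_F$ gives

$$x_F=(A_F^TA_F)^{-1}\big(A_F^T(b-A_Ux_U)-\mu\bar\sigma_F\big).$$

For $\mu=0$, the same formula is forced by the constraint $Ax=b$. Computing this affine function of $x_U$ takes $|U|+1$ linear systems. Substituting it leaves a problem in $x_U$ alone. ■

**Remark 6.2.** (a) The constants do not depend on $\mu\in[0,\kappa]$. For $\mu\le(\log n)/m$, Theorem 5.1 and Lemma 4.1(ii) show that the active Hessian $A_S^TA_S$ has condition number at least $cn^2/\log^2n$ with high probability. So the theorem is not a consequence of good local conditioning.

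(b) For $\mu=0$ and $x^\natural=0$, the theorem covers the maximization of a random linear function over the Gaussian polytope $\{u\mid\|A^Tu\|_\infty\le1\}$. The optimal vertex is recovered from the system $A_S^T\bar u=\bar\sigma_S$.

(c) The estimate in (i) is not a local one, because of its additive term. In the proof of Theorem 3.4, the order $1/2$ is what allows $\rho_k$ to remain proportional, up to logarithms, to the bound on the normalized error.

## 7 Conclusion

We have shown that a regularized generalized Newton method with prespecified parameters, followed by a small auxiliary problem, solves the Gaussian Lasso and basis pursuit problems of model (G) exactly with polylogarithmically many linear systems, with high probability. The proof combines a Hölder subregularity estimate of order $1/2$ at intermediate distances with the weak interaction between the coordinates that change status.

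The result is asymptotic. We have not optimized the power of the logarithm, and the schedule in Algorithm 1 is too cautious for practical dimensions. The theorem gives no worst-case guarantee. It does not cover non-Gaussian designs, noiseless observations, or aspect ratios $n/m$ that tend to one or to infinity. It also remains open whether a single Newton step for each regularization parameter, as in [21], gives a similar bound.
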